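# A Proximal Quasi-Newton Estimator for Sparse Regression with Outlier Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies $k$-sparse linear regression in dimension $d$ with a Gaussian design. The unknown covariance has condition number $\kappa$ once $r$ small and $q$ large eigenvalues are set aside. For bounded $r,q,\kappa$, the best known polynomial-time estimator needs order $k^4\log d$ samples and has prediction error of order $\sigma^2k^4\log d/n$, while the evidence of hardness stops at $k^2$ samples. We close this gap. Our estimator fits a diagonal plus low-rank model of the Hessian on $O((\kappa k^2+kr+q)\log d)$ unlabeled samples and then takes scaled proximal steps on $n$ labeled samples. Its prediction error is $O(\sigma^2(\kappa k\log d+kr+q)/n)$ as soon as $n$ exceeds a constant times $\kappa k\log d+kr+q$. For bounded $r,q,\kappa$ this is the rate of exhaustive search, and the exponent of $k$ in the sample size is optimal under a sparse PCA conjecture.

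## 1 Introduction

We observe independent samples from the linear model
$$
b=a^Tx_*+\xi,\qquad a\sim\mathcal N(0,\Sigma),\qquad \xi\sim\mathcal N(0,\sigma^2), \tag{1}
$$
where $x_*\in\mathbb R^d$ has at most $k$ nonzero entries and $\Sigma$ is unknown. The goal is to compute, in polynomial time, a vector $\hat x$ with small prediction error $(\hat x-x_*)^T\Sigma(\hat x-x_*)$.

Correlated features often make $\Sigma$ ill-conditioned in only a few directions. For example, a factor shared by many features creates one large eigenvalue. A feature that is nearly the sum of several others creates one small eigenvalue. We allow $r$ small and $q$ large eigenvalues of arbitrary magnitude, and write $\kappa$ for the condition number of the remaining ones.

Exhaustive search over supports has error $O(\sigma^2k\log d/n)$ for every $\Sigma$, but it takes time $d^{\Omega(k)}$. The Lasso attains the same rate when $\Sigma$ is well conditioned [4, 16]. With a few near dependencies among the features, however, it can need $\Omega(d)$ samples [11, 13]. Large eigenvalues are the milder obstacle, and spectral transformations of the data can deal with them [6, 12].

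Kelner, Koehler, Meka and Rohatgi [12] introduced the outlier model. Their algorithm needs to know $\Sigma$, and each small eigenvalue costs $k^{O(k)}$ samples. They later gave the rescaled Lasso [13], which does not need $\Sigma$ and uses $O((\kappa k^4+k^2r)\log d)$ samples when $q=r$. Even if their rescaling is supplied for free, their bound is $O((\kappa k^3+k^2r)\log d)$. In the other direction, [13] and Buhai, Ding and Tiegel [5] showed that about $k^2$ samples are necessary if negative-spike sparse PCA is hard. Their instances have a single small eigenvalue. Thus, even for one outlier, the exponent of $k$ was only known to lie between 2 and 4, and the best error bound exceeded the minimax rate by a factor $k^3$. The recent algorithm of [7] allows arbitrary designs, but it requires the support of $x_*$ to be random.

Proximal quasi-Newton methods offer a way to describe such covariances. Luo, Chen, Zhang and Li [14], building on [2], model the inverse Hessian as $\tau I+uu^T$. They estimate this model on a mini-batch of its own and bound it from both sides. They then treat an $\ell_1$ term by a scaled proximal mapping, in which the low-rank part acts only as a shift. Now $\Sigma$ is the Hessian of the population square loss, and $r$ small outliers mean exactly that $\Sigma^{-1}\preceq\tau I+UU^T$, where $U$ has $r$ columns and $1/\tau$ is the smallest remaining eigenvalue.

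In this paper, we give a statistical estimator with a curvature model of a similar form. We show that changing $O(kr)$ diagonal entries of the inverse model makes the Hessian model nearly diagonal. A convex program finds a substitute for this model from unlabeled data, and its diagonal tells us how to weight the $\ell_1$ penalty. To solve the resulting weighted Lasso, we use the scaled step of [14], but not its variance reduction or its convergence theorem. With $\ell=\log(d/\delta)$, failure probability $\delta$, and constants omitted, the results compare as follows.

| Method | Samples | Error $\times\, n/\sigma^2$ |
|---|---|---|
| Exhaustive search (time $d^{\Omega(k)}$) | $k\ell$ | $k\ell$ |
| Rescaled Lasso [13], for $q=r$ | $(\kappa k^4+k^2r)\ell$ | $(\kappa k^4+k^2r)\ell$ |
| Theorem 2 | $(\kappa k^2+kr+q)\ell$, of which $\kappa k\ell+kr+q$ are labeled | $\kappa k\ell+kr+q$ |

If $\Sigma$ is known, the unlabeled samples can be simulated, and the sample complexity becomes linear in $k$.

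## 2 Notation and Preliminaries

We write $\|v\|$ for the Euclidean norm and $\|v\|_H=(v^THv)^{1/2}$ for $H\succeq0$. The $i$th column of a matrix $B$ is $B_i$. The vector $v_S$ agrees with $v$ on the set $S$ and is zero elsewhere. For positive weights $w_1,\dots,w_d$, let $W=\operatorname{diag}(w)$ and $\|v\|_w=\sum_iw_i|v_i|$. For a convex function $R$ and $H\succ0$, let
$$
\operatorname{prox}^H_R(y)=\operatorname*{argmin}_x\ R(x)+\tfrac12\|x-y\|_H^2 .
$$
The letter $C$ denotes an absolute constant that may change between occurrences. Constants with a subscript are fixed. We take $d\ge2$, $\delta\in(0,1/2)$ and $\ell=\log(d/\delta)$.

Our assumptions are the following.

**Assumption 1.** The rows of $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{N\times d}$ are independent draws from $\mathcal N(0,\Sigma)$. We observe $A$, $B$ and $b=Ax_*+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I_n)$ is independent of $(A,B)$ and $\sigma>0$. The support $S$ of $x_*$ has size at most $k$, where $1\le k\le d$.

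**Assumption 2.** The eigenvalues $0<\mu_1\le\dots\le\mu_d$ of $\Sigma$ satisfy $\mu_{d-q}\le\kappa\,\mu_{r+1}$, where $r+q<d$ and $\kappa\ge1$. We put $\mu=\mu_{r+1}$.

We call $B$ the curvature batch and write $\|v\|_n=\|Av\|/\sqrt n$. The algorithm is given $k,r,q,\kappa,\sigma,\delta$ and uses the parameters
$$
\eta=\frac1{512k},\quad \theta=\frac\eta8,\quad h=q+\frac r\theta+1,\quad s=k+\frac h{\kappa\ell},\quad \gamma=512\kappa d,\quad \lambda_*=C_1\sigma\sqrt{\frac{\kappa\ell}n}.
$$
The constant $C_1$ is fixed in Lemma 4. Note that $h=O(kr+q+1)$. Running times count arithmetic operations. We treat singular value decompositions and convex quadratic programs as polynomial-time primitives.

Besides the usual Gaussian and Bernstein tail bounds [17], we use three known results.

**Fact 1** (singular values of Gaussian matrices [17], with a union bound over supports). If $N\ge Cj\ell$, then with probability at least $1-\delta/4$ every $v$ with at most $j$ nonzero entries satisfies
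$$
\tfrac12\|v\|_\Sigma^2\le\|Bv\|^2/N\le2\|v\|_\Sigma^2 .
$$

**Fact 2** (column selection [10]). Let $Y$ be a matrix within squared Frobenius distance $\varepsilon$ of a matrix of rank at most $j$. Then there is a set $J$ of at most $2j$ columns with $\sum_i\operatorname{dist}(Y_i,\operatorname{span}Y_J)^2\le2\varepsilon$.

**Fact 3** ([20, Theorem 1], in the form stated in [13]). Let $f\ge0$ be continuous. Suppose that $a\sim\mathcal N(0,\Sigma)$ satisfies $a^Tv\le f(v)$ for all $v$, with probability at least $1-\delta'$. If $n\ge196\log(12/\delta')$, then with probability at least $1-4\delta'$,
$$
\|v\|_\Sigma\le\sqrt{2/n}\,\big(\|Av\|+f(v)\big)\quad\text{for all }v .
$$

## 3 The Proximal Quasi-Newton Estimator

Let $F(x)=\|Ax-b\|^2/(2n)$ and $\Phi_\lambda(x)=F(x)+\lambda\|x\|_w$. A proximal quasi-Newton step for $\Phi_\lambda$ is
$$
x^+=\operatorname{prox}^H_{\lambda\|\cdot\|_w}\big(x-H^{-1}\nabla F(x)\big). \tag{2}
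$$
When $H$ is diagonal plus low rank, this step is a shifted soft-thresholding. The rank-one case is due to [2] and is the one used in [14]. The general case is in [3].

**Lemma 1.** Let $H=\Lambda+VV^T$ with $\Lambda$ positive diagonal, and put $x(\beta)=\operatorname{prox}_R^\Lambda(y-\Lambda^{-1}V\beta)$. The equation $\beta=V^T(x(\beta)-y)$ has a solution, and every solution satisfies $x(\beta)=\operatorname{prox}^H_R(y)$.

*Proof.* A point $x$ equals $\operatorname{prox}^H_R(y)$ if and only if $0\in\partial R(x)+\Lambda(x-y)+V\beta$ with $\beta=V^T(x-y)$. The inclusion says that $x=x(\beta)$. ∎

The penalty therefore meets only the diagonal part of the metric, and the statistical question is how to choose that diagonal. The next lemma shows that a good choice exists. It is a regularized form of the coherence-reducing reweighting of Cohen et al. [8], applied to the inverse Hessian model.

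**Lemma 2.** Under Assumption 2, there are a diagonal matrix $D$ with entries $D_i\in[\theta\mu_1,\mu]$, a matrix $M\succ0$, and a matrix $L\succeq0$ of rank at most $h$ such that
$$
M\preceq\Sigma\preceq\kappa D+L,\qquad M\preceq D,\qquad |(M-D)_{ij}|\le\theta\sqrt{D_iD_j}\quad\text{for all }i,j .
$$

*Proof.* Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $\Sigma$. Let $U$ have the columns $(\mu_j^{-1}-\mu^{-1})^{1/2}u_j$ for $j\le r$. Then $\Sigma^{-1}\preceq\mu^{-1}I+UU^T$. Hence, for every diagonal $D$ with $0\prec D\preceq\mu I$,
$$
M:=(D^{-1}+UU^T)^{-1}\preceq\Sigma .
$$
By the Woodbury formula, $M=D^{1/2}(I-E)D^{1/2}$, where
$$
E=D^{1/2}U(I+U^TDU)^{-1}U^TD^{1/2}\succeq0,\qquad \operatorname{tr}E\le r .
$$

Choose $D$ to maximize
$$
\varphi(D)=\theta\log\det D-\log\det(I+U^TDU)\quad\text{over }0<D_i\le\mu .
$$
The maximum is attained, because $\varphi(D)\le\theta\log\det D$ tends to $-\infty$ when any $D_i$ tends to zero. We have $\partial\varphi/\partial\log D_i=\theta-E_{ii}$. At the maximizer, therefore, $E_{ii}\le\theta$ for all $i$, with equality on $T=\{i:D_i<\mu\}$.

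Since $E\succeq0$, it follows that $|E_{ij}|\le\theta$ for all $i,j$. The trace bound gives $|T|\le r/\theta$. For $i\in T$ we have $\theta=E_{ii}\le D_i\|U\|^2\le D_i/\mu_1$, so $D_i\ge\theta\mu_1$.

Finally, $\Sigma\preceq\kappa\mu I+\sum_{j>d-q}\mu_ju_ju_j^T$. We may thus take $L=\kappa(\mu I-D)+\sum_{j>d-q}\mu_ju_ju_j^T$, which has rank at most $|T|+q\le h$. ∎

With $N\ll d$ samples we cannot expect to recover $U$ or $D$. Instead we look for any model with the same properties on the curvature batch. The variables are symmetric matrices $G\in\mathbb R^{d\times d}$ and $P\in\mathbb R^{N\times N}$, and the constraints are
$$
G\preceq B^TB/N,\qquad G_{ii}>0,\qquad |G_{ij}|\le\eta\sqrt{G_{ii}G_{jj}}\quad(i\ne j), \tag{3}
$$
$$
0\preceq P\preceq I,\qquad \operatorname{tr}P\le2h,\qquad B_i^T(I-P)B_i\le16\kappa N\,G_{ii}\quad(1\le i\le d). \tag{4}
$$
Condition (3) is a nearly diagonal lower bound on the Hessian. It is related to the dual of the sparse PCA relaxation of [9]. Condition (4) says that each column of $B$ is comparable to its diagonal entry once about $h$ directions of the sample space are removed. The system is jointly convex, since the last constraint in (3) is a $2\times2$ semidefinite constraint.

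Algorithm 1 gives the whole procedure and Algorithm 2 builds the metric. The penalty level is halved between stages, as in the homotopy method of [19].

> **Algorithm 1: Proximal quasi-Newton estimator**
>
> 1. Obtain $w$ and $H$ from Algorithm 2.
> 2. Let $K$ be the least positive integer with $2^K\lambda_*\ge\|b\|/\sqrt n+2\sigma$. Set $x=0$ and $m=\lceil 3\cdot10^4\gamma s\rceil$.
> 3. For $j=1,\dots,K$, apply the update (2) to $x$ a total of $m$ times, with $\lambda=2^{K-j}\lambda_*$.
> 4. Return $\hat x=x$.

> **Algorithm 2: Construct the weights and the metric**
>
> 1. Find any $(G,P)$ satisfying (3) and (4), and set $w_i=\sqrt{G_{ii}}$.
> 2. Let $\bar A$ be a best approximation of rank at most $16h$ to $AW^{-1}/\sqrt n$, obtained by truncating its singular value decomposition.
> 3. Return $w$ and $H=\gamma W^2+W\bar A^T\bar AW$.

## 4 Convergence Analysis

We first show that the program can be solved, and that every solution bounds the population Hessian from both sides. The solution depends on $B$ in an uncontrolled way, so the bounds must hold for all solutions at once. We obtain them by combining column selection with Maurey's sampling argument. The latter was used for a similar transfer in [15].

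**Theorem 1.** Let Assumptions 1 and 2 hold, and let $N\ge C_0(\kappa k^2+h)\ell$ for a large enough absolute constant $C_0$. With probability at least $1-\delta/2$, the following statements hold.

(a) The system (3)–(4) is feasible, and a solution can be found in time $\operatorname{poly}(d,N,\log(\mu_d/\mu_1))$.

(b) For every solution and every $v\in\mathbb R^d$,
$$
\|Wv\|^2\le2\|v\|_\Sigma^2+2\eta\|v\|_w^2 .
$$

(c) For every solution there is a decomposition $\Sigma=\Sigma_0+\Sigma_1$ into positive semidefinite matrices with $\operatorname{rank}\Sigma_1\le16h$ and $(\Sigma_0)_{ii}\le256\kappa w_i^2$ for all $i$.

*Proof.* Let $t=\lceil256\kappa/\eta\rceil$. We work on the event of Fact 1 with $j=8h+t$, which has probability at least $1-\delta/4$.

*Part (a).* Take $D,M,L$ from Lemma 2. The matrix $D^{-1/2}(\Sigma-M)D^{-1/2}$ is positive semidefinite and has at most $h$ eigenvalues above $\kappa$. Splitting its spectrum at $\kappa$ gives
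$$
\Sigma=M+M_0+M_1,\qquad 0\preceq M_0\preceq\kappa D,\qquad M_1\succeq0,\qquad \operatorname{rank}M_1\le h .
$$
We may therefore write $B=Y+Z+X$, where $Y,Z,X$ are independent and have independent Gaussian rows with covariances $M,M_0,M_1$.

Let $\Pi$ be an orthogonal projector of rank $N'=N-h\ge0.9N$ that depends only on $X$ and satisfies $\Pi X=0$. Condition on $X$. In an orthonormal basis of the range of $\Pi$, the matrices $\Pi Y$ and $\Pi Z$ consist of $N'$ independent rows with covariances $M$ and $M_0$.

Apply Bernstein's inequality and a union bound. With probability at least $1-\delta/4$, for all $i,j$,
$$
\Big|\frac{Y_i^T\Pi Y_j}{N'}-M_{ij}\Big|\le\rho\sqrt{D_iD_j},\qquad
\Big|\frac{Y_i^T\Pi Z_j}{N'}\Big|\le\rho\sqrt{D_iD_j},\qquad
\|\Pi B_i\|^2\le4\kappa ND_i .
$$
Here $\rho=C\sqrt{\kappa\ell/N}$, and $\rho\le\theta/3$ because $N\ge C_0\kappa k^2\ell$. Define
$$
G_0=\frac1N\big(Y^T\Pi Y+Y^T\Pi Z+Z^T\Pi Y\big).
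$$
We leave out the term $Z^T\Pi Z$. It can be far from diagonal, but it is positive semidefinite. Thus
$$
G_0\preceq B^T\Pi B/N\preceq B^TB/N,\qquad
\Big|\big(G_0-\tfrac{N'}ND\big)_{ij}\Big|\le2\theta\sqrt{D_iD_j}.
$$
Set $G=G_0-D/4$ and $P=I-\Pi$. Then $G_{ii}\ge D_i/2$ and $\operatorname{tr}P=h$. Moreover, for $i\neq j$,
$$
|G_{ij}|\le4\theta\sqrt{G_{ii}G_{jj}}=\tfrac\eta2\sqrt{G_{ii}G_{jj}},\qquad
B_i^T(I-P)B_i\le8\kappa N\,G_{ii}.
$$
Hence $(G,P)$ is feasible.

For the running time, multiply $B$ by a scalar so that $\max_i\|B_i\|^2=N$, and scale $D$ and $G$ accordingly. All entries of a feasible pair are then at most 1 in absolute value. Also $\min_iD_i\ge\theta\mu_1/(2\mu_d)$, by Lemma 2 and Fact 1.

Replace $P$ by $(1-2\varepsilon)P+\varepsilon I$ with $\varepsilon=\min_iD_i/(4N)$. Every constraint now holds with slack at least $1/\operatorname{poly}(d,N,\mu_d/\mu_1)$, so the feasible set contains a ball with a radius of that form. The ellipsoid method therefore finds a feasible point in the stated time.

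*A selection step for parts (b) and (c).* Fix any solution. Divide the $i$th feature by $w_i$, transforming $B$, $\Sigma$ and $G$ accordingly. This preserves (3), (4) and the event of Fact 1. So we may assume that all $w_i=1$.

The matrix $P$ has at most $4h$ eigenvalues above $1/2$. Let $\mathcal V$ be the span of their eigenvectors. Then $I-P$ dominates one half of the projector onto $\mathcal V^\perp$, and (4) gives $\operatorname{dist}(B_i,\mathcal V)^2\le32\kappa N$ for every $i$.

Let $p$ be any probability vector on $\{1,\dots,d\}$, and apply Fact 2 to the matrix with columns $\sqrt{p_i}B_i$. We obtain a set $J$ with $|J|\le8h$, and vectors $c_i$ supported on $J$, such that $\sum_ip_i\|B(e_i-c_i)\|^2\le64\kappa N$. Each $e_i-c_i$ has at most $8h+1$ nonzero entries, so Fact 1 yields
$$
\sum_ip_i\|e_i-c_i\|_\Sigma^2\le128\kappa. \tag{5}
$$

*Part (b).* Fix $v\ne0$ and use (5) with $p_i=|v_i|/\|v\|_1$. Draw $i_1,\dots,i_t$ independently from $p$, and put
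$$
\tilde v=\sum_iv_ic_i+\frac{\|v\|_1}t\sum_{j=1}^t\operatorname{sign}(v_{i_j})\,(e_{i_j}-c_{i_j}).
$$
Then $\mathbb E\tilde v=v$, and $\tilde v$ has at most $8h+t$ nonzero entries. By independence and (5),
$$
\mathbb E\|\tilde v\|_\Sigma^2\le\|v\|_\Sigma^2+128\kappa\|v\|_1^2/t .
$$
Jensen's inequality and Fact 1 give
$$
\frac{\|Bv\|^2}N\le\mathbb E\frac{\|B\tilde v\|^2}N\le2\,\mathbb E\|\tilde v\|_\Sigma^2\le2\|v\|_\Sigma^2+\eta\|v\|_1^2 .
$$
On the other hand, (3) gives $\|Bv\|^2/N\ge v^TGv\ge\|v\|^2-\eta\|v\|_1^2$. Combining the two bounds and undoing the rescaling proves (b).

*Part (c).* For $|J|\le8h$, let $Q_J$ be the orthogonal projector onto $\operatorname{span}\{\Sigma^{1/2}e_j:j\in J\}$. By (5), for every $p$ there is a set $J$ with
$$
\sum_ip_i\,e_i^T\Sigma^{1/2}(I-Q_J)\Sigma^{1/2}e_i\le128\kappa .
$$
The minimax theorem for finite games gives a convex combination $Q$ of the $Q_J$ such that $e_i^T\Sigma^{1/2}(I-Q)\Sigma^{1/2}e_i\le128\kappa$ for all $i$.

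We have $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le8h$. Let $Q'$ project onto the eigenvectors of $Q$ with eigenvalue above $1/2$. Then $\operatorname{rank}Q'\le16h$ and $I-Q'\preceq2(I-Q)$. Take $\Sigma_1=\Sigma^{1/2}Q'\Sigma^{1/2}$ and $\Sigma_0=\Sigma-\Sigma_1$, and undo the rescaling. ∎

The next lemma is the usual estimate for proximal gradient steps [1], written in the metric $H$.

**Lemma 3.** Let $H\succeq A^TA/n$ and $H\succ0$. Let $x_m$ be obtained from $x_0$ by $m$ steps of (2). Then, for every $y$,
$$
\Phi_\lambda(x_m)-\Phi_\lambda(y)\le\frac{\|x_0-y\|_H^2}{2m}.
$$

*Proof.* The point $x^+$ minimizes
$$
\psi(z)=F(x)+\nabla F(x)^T(z-x)+\tfrac12\|z-x\|_H^2+\lambda\|z\|_w .
$$
We have $\Phi_\lambda(z)\le\psi(z)\le\Phi_\lambda(z)+\frac12\|z-x\|_H^2$, and $\psi$ is 1-strongly convex in $\|\cdot\|_H$. Hence
$$
\Phi_\lambda(x^+)\le\Phi_\lambda(y)+\tfrac12\|x-y\|_H^2-\tfrac12\|x^+-y\|_H^2 .
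$$
Taking $y=x$ shows that the values do not increase. Summing over the $m$ steps gives the claim. ∎

We now pass to the labeled batch, which is independent of $w$. The argument uses covariance splitting, as in [13, 20].

**Lemma 4.** Fix $B$ and weights $w$ for which parts (b) and (c) of Theorem 1 hold. Let $n\ge C_0(\kappa k\ell+h)$, where $C_0$ and $C_1$ are large enough. With probability at least $1-\delta/2$, we have $\|\xi\|\le2\sigma\sqrt n$,
$$
A^TA/n\preceq H\preceq A^TA/n+\gamma W^2, \tag{6}
$$
and, for all $v\in\mathbb R^d$,
$$
\xi^TAv/n\le\lambda_*\sqrt s\,\|v\|_n+\tfrac14\lambda_*\|v\|_w, \tag{7}
$$
$$
\|v\|_\Sigma\le2\|v\|_n+C_2\sqrt{\kappa\ell/n}\,\|v\|_w, \tag{8}
$$
$$
\|v_S\|_w\le3\sqrt k\,\|v\|_n+\tfrac18\|v\|_w. \tag{9}
$$

*Proof.* We use a fixed number of tail bounds, and we choose the constants so that their failure probabilities sum to at most $\delta/2$. The bound on $\|\xi\|$ is a chi-square tail bound.

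Write $A=A^{(0)}+A^{(1)}$, where the two matrices have independent Gaussian rows with covariances $\Sigma_0$ and $\Sigma_1$, and $A^{(0)},A^{(1)},\xi$ are independent. Then $\operatorname{rank}A^{(1)}\le16h$. Since $n\ge C_0\ell$, we have $\|A_i^{(0)}\|^2\le512\kappa nw_i^2$ for all $i$.

It follows that $AW^{-1}/\sqrt n$ is within squared Frobenius distance $\gamma$ of a matrix of rank at most $16h$. Every squared singular value discarded in forming $\bar A$ is therefore at most $\gamma$. This proves (6).

Let $\Pi$ be the orthogonal projector onto the column space of $A^{(1)}$. Then
$$
\xi^TAv=\xi^T\Pi Av+\xi^T(I-\Pi)A^{(0)}v
\le\|\Pi\xi\|\,\|Av\|+\|v\|_w\max_i\frac{|\xi^T(I-\Pi)A^{(0)}_i|}{w_i}.
$$
Condition on $A^{(0)}$ and $A^{(1)}$. Gaussian tail bounds give $\|\Pi\xi\|\le\sigma(4\sqrt h+C\sqrt\ell)$, and they bound the maximum by $C\sigma\sqrt{\kappa n\ell}$. Since $\lambda_*\sqrt s=C_1\sigma\sqrt{(\kappa k\ell+h)/n}$, inequality (7) follows for a large enough $C_1$.

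Split a single vector $a\sim\mathcal N(0,\Sigma)$ in the same way, and use $\|v\|_{\Sigma_1}\le\|v\|_\Sigma$. With probability at least $1-\delta/40$, for all $v$,
$$
a^Tv\le f(v):=C\sqrt{\kappa\ell}\,\|v\|_w+(4\sqrt h+C\sqrt\ell)\,\|v\|_\Sigma .
$$
Apply Fact 3 with this $f$. For large $C_0$ we have $\sqrt{2/n}\,(4\sqrt h+C\sqrt\ell)\le1-1/\sqrt2$. Moving that term to the left gives (8), with $C_2$ independent of $C_0$.

Finally, the Cauchy–Schwarz inequality and Theorem 1(b) give
$$
\|v_S\|_w\le\sqrt k\,\|Wv\|\le\sqrt{2k}\,\|v\|_\Sigma+\tfrac1{16}\|v\|_w .
$$
For large $C_0$ we have $C_2\sqrt{2k}\sqrt{\kappa\ell/n}\le1/16$. Substituting (8) proves (9). ∎

**Lemma 5.** Suppose that (7) and (9) hold. Let $\lambda\ge\lambda_*$, and let $x$ satisfy $\Phi_\lambda(x)\le\Phi_\lambda(x_*)+\lambda^2s$. Then $v=x-x_*$ satisfies
$$
\|v\|_n^2\le200\lambda^2s,\qquad \|v\|_w\le100\lambda s. \tag{$\mathrm I_\lambda$}
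$$

*Proof.* Since $x_*$ is supported on $S$, we have $\|x\|_w-\|x_*\|_w\ge\|v\|_w-2\|v_S\|_w$. Using (7), (9) and $k\le s$,
$$
\begin{aligned}
\lambda^2s&\ge\tfrac12\|v\|_n^2-\xi^TAv/n+\lambda\|v\|_w-2\lambda\|v_S\|_w\\
&\ge\tfrac12\|v\|_n^2-7\lambda\sqrt s\,\|v\|_n+\tfrac\lambda2\|v\|_w\\
&\ge\tfrac14\|v\|_n^2-49\lambda^2s+\tfrac\lambda2\|v\|_w .
\end{aligned}
$$
Both bounds follow. ∎

These results together give the main theorem.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, and let
$$
N\ge C(\kappa k^2+kr+q)\,\ell,\qquad n\ge C(\kappa k\ell+kr+q).
$$
Then, with probability at least $1-\delta$, the output of Algorithm 1 satisfies
$$
\|\hat x-x_*\|_\Sigma^2\le C\sigma^2\,\frac{\kappa k\ell+kr+q}{n}.
$$
On the same event, the algorithm runs in time polynomial in $d$, $N$, $n$, $\log(\mu_d/\mu_1)$ and $\log(2+\|b\|/\sigma)$.

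*Proof.* Since $h=O(kr+q+1)$, the sample sizes meet the requirements of Theorem 1 and Lemma 4. We work on the intersection of their events. Put $\lambda_j=2^{K-j}\lambda_*$. We show by induction that $(\mathrm I_{\lambda_j})$ holds after stage $j$.

At the start $x=0$, so $v=-x_*$. The choice of $K$ gives
$$
\|v\|_n\le(\|b\|+\|\xi\|)/\sqrt n\le\lambda_0 .
$$
Since $v=v_S$, inequality (9) gives $\|v\|_w\le4\sqrt k\,\lambda_0$. Hence $(\mathrm I_{\lambda_0})$ holds.

Now consider a stage with penalty level $\lambda$, and suppose that its starting point satisfies $(\mathrm I_{2\lambda})$. By (6) and $\|Wv\|\le\|v\|_w$, at that point
$$
\|v\|_H^2\le\|v\|_n^2+\gamma\|v\|_w^2\le800\lambda^2s+4\cdot10^4\gamma\lambda^2s^2\le5\cdot10^4\gamma\lambda^2s^2 .
$$
Apply Lemma 3 with $y=x_*$ and $m\ge3\cdot10^4\gamma s$. The stage ends at a point with $\Phi_\lambda(x)\le\Phi_\lambda(x_*)+\lambda^2s$. Lemma 5 then gives $(\mathrm I_\lambda)$, which completes the induction.

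After the last stage, $v=\hat x-x_*$ satisfies $(\mathrm I_{\lambda_*})$. We have $\kappa\ell s=\kappa k\ell+h\le n$, so (8) yields
$$
\|v\|_\Sigma\le2\sqrt{200}\,\lambda_*\sqrt s+100\,C_2\,\lambda_*\sqrt s\,\sqrt{\kappa\ell s/n}\le C\lambda_*\sqrt s .
$$
Since $\lambda_*^2s=C_1^2\sigma^2(\kappa k\ell+h)/n$, the error bound follows.

The cost of solving (3)–(4) is bounded in Theorem 1(a). There are $K=O(\log(n(2+\|b\|/\sigma)))$ stages, and each has $m=O(\kappa ds)=O(dn)$ steps. Each step is a convex quadratic program, which Lemma 1 reduces to an equation in at most $16h$ unknowns. ∎

If all samples are labeled, we use half of them as the curvature batch. This gives the sample size and the error stated in Section 1.

We finish by comparing Theorem 2 with the known lower bounds. Let $\kappa$ and $r$ be bounded, let $q=O(k)$ and $d\ge k^2$, and take $\delta=1/d$.

*Error and labels.* The error is $O(\sigma^2k\log d/n)$, and $O(k\log d)$ labels suffice. These orders are minimax optimal already for $\Sigma=I$ [18].

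*Total sample size.* The algorithm uses $O(k^2\log d)$ samples in all. The reductions of [5, 13] show that the exponent cannot be lowered, conditionally on the following conjecture, which we take from [5]. Let $z\in\mathbb R^{d+1}$ be a random unit vector with $k+1$ nonzero entries of equal magnitude, one of which is the first entry. The conjecture says that $o(\min\{d,k^{2-\varepsilon}\})$ samples do not suffice to distinguish
$$
\mathcal N(0,I)\quad\text{from}\quad\mathcal N\big(0,\ I-\tfrac{k+1}{k+2}zz^T\big)
$$
in polynomial time, for any fixed $\varepsilon>0$.

Under the second distribution, regressing the first coordinate on the others is an instance of (1) with $\sigma^2=1/2$. Its design covariance has one eigenvalue $2/(k+2)$, and all its other eigenvalues equal 1. So it satisfies Assumption 2 with $r=1$, $q=0$ and $\kappa=1$. An estimator with error at most $\sigma^2/10$ has square loss at most $0.55$ on fresh samples. Under the first distribution, every predictor has square loss at least 1. Such an estimator would therefore distinguish the two.

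## 5 Conclusion

We gave a polynomial-time estimator for sparse regression with an unknown covariance that has a few outlier eigenvalues. It fits a diagonal plus low-rank curvature model to unlabeled data and uses the diagonal to weight a scaled proximal iteration. For a bounded number of outliers and bounded $\kappa$, it attains the minimax error with the optimal number of labels. It also reduces the total sample size from order $k^4\log d$ to order $k^2\log d$, whose exponent matches the conditional lower bound. We do not claim optimality in the other parameters. In particular, whether the term $kr$ can be replaced by $k+r$ in polynomial time remains open.
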